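# ON THE EXISTENCE OF EXPLICIT EXPRESSIONS FOR THE LIMITING SPECTRAL DISTRIBUTION OF A NONNULL MULTIVARIATE F MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bai, Yin and Krishnaiah gave explicit expressions for the density and moments of the limiting spectral distribution of a central multivariate F matrix. We determine how far such expressions extend to unequal covariance matrices. Let $H$ be the limiting spectral distribution of $\Sigma_1\Sigma_2^{-1}$, and let $y>0$ and $z\in[0,1)$ be the limiting ratios of the dimension to the two degrees of freedom. We attach to $H$ and $z$ a degree $d$, which is finite exactly when the Stieltjes transform of $H$ is algebraic. For every $H$ and $z$, and all but countably many $y$, there are three cases. If $d\le4$, the limiting density is given by radicals. If $5\le d<\infty$, it is not expressible by quadratures. If $d=\infty$, it is not expressible even through elliptic functions and solutions of linear differential equations. No value of $y$ is exceptional if $H$ has finite support, or if $z>0$ and $H$ has a compactly supported piecewise polynomial density. An example shows that exceptions do occur in general.

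*Keywords and Phrases:* Differential fields, Galois group, large dimensional random matrices, limiting spectral distribution, multivariate F matrix, nonnull case.

## 1. INTRODUCTION

The classical tests for the equality of two covariance matrices depend on the eigenvalues of an F matrix. To study their power when the number of variables is large, one needs the limit of the empirical distribution function (e.d.f.) of these eigenvalues under the alternative. The null limit has a simple formula, whereas the nonnull limit is usually computed numerically.

Let $S_1$ and $S_2$ be independent $p\times p$ Wishart matrices with $m$ and $n$ degrees of freedom and covariance matrices $\Sigma_1$ and $\Sigma_2$. Suppose that $p/m\to y>0$, that $p/n\to z\in[0,1)$, and that the e.d.f. of $\Sigma_1\Sigma_2^{-1}$ tends to a distribution $H$ on $(0,\infty)$. Then the e.d.f. of $nS_1S_2^{-1}/m$ has a limit $\mu$, with a density $f$ on $(0,\infty)$. The value $z=0$ gives the limit for a sample covariance matrix. When $\Sigma_1=\Sigma_2$,

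$$f(x)=\frac{(1-z)\sqrt{(x-a)(b-x)}}{2\pi x(y+zx)},\qquad a<x<b,\tag{1.1}$$

where $a,b=(1\mp h)^2/(1-z)^2$ and $h^2=y+z-yz$. See Wachter (1980), Silverstein (1985) and Bai, Yin and Krishnaiah (1984). The last authors also wrote the moments $E_k$ of $\mu$ as double hypergeometric sums, and they named the nonnull case as a subject for further work.

For general $H$, an implicit equation follows from Silverstein (1995). Zheng, Bai and Yao (2017) stated it for F matrices and gave numerical procedures; for $z=0$, see also Dobriban (2015). Rao and Edelman (2008) showed that $\mu$ has an algebraic Stieltjes transform if $H$ has one, and that its moments then obey a linear recurrence. Some cubic and quartic equations of this kind have been solved by radicals, for instance by Młotkowski, Nowak, Penson and Życzkowski (2015). These results give sufficient conditions for a formula to exist. We know of no earlier necessary condition.

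In this paper we give a necessary and sufficient condition, valid for every $H$ and $z$ and all but countably many $y$. When the Stieltjes transform of $H$ is transcendental, $f$ has no closed form in the wide sense defined below. If $H$ also has bounded support, the moments satisfy no linear recurrence with polynomial coefficients. When the transform is algebraic, $f$ has degree exactly $d(d-1)$ and Galois group $\mathfrak S_d$, where $d$ is the degree of a plane curve determined by $H$ and $z$. We remove the exceptional values of $y$ for finitely supported $H$, and for compactly supported piecewise polynomial densities when $z>0$. Thus four distinct population eigenvalues always rule out radicals, and for $z>0$ a uniform $H$ always rules out a closed form. All statements concern $f$ as a function of $x$ alone, so the constants in a formula may depend on $H$, $y$ and $z$ in any manner.

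Impossibility theorems of this type go back to Liouville's treatment of Kepler's equation; see Khovanskii (2014), and Jaoui and Kirby (2025) for the algebraic independence of the solutions of that equation. The difficulty here is that our equation contains the transform of an arbitrary distribution. We use Painlevé's principle that classical functions cannot have complicated movable branch points, together with the power series embedding of Seidenberg (1958). For algebraic curves we adapt the uniform position argument of Harris (1979).

## 2. PRELIMINARIES

Let $\Omega=\mathbb C\setminus[0,\infty)$, and let $\mathbb C^+$ be the upper half-plane. On $\Omega$, define

$$\psi(\omega)=\int\frac{\tau\,dH(\tau)}{\omega-\tau},\qquad w(x)=\int\frac{\tau\,d\mu(\tau)}{x-\tau},$$

$$v=\frac{\omega}{1-z-z\psi},\qquad u=\psi v,\qquad X(\omega)=v+yu.\tag{2.1}$$

These functions are holomorphic on $\Omega$, and

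$$\omega=(1-z)v-zu,\qquad \psi=u/v.\tag{2.2}$$

If $\psi$ is algebraic, let $d$ be the total degree of the irreducible polynomial $P$ with $P(u,v)=0$. Otherwise put $d=\infty$.

We need two known facts about $\mu$. First, for $x\in\mathbb C^+$,

$$\omega=x\,\frac{1-z-zw(x)}{1+yw(x)}\ \text{ lies in }\mathbb C^+,\qquad w(x)=\psi(\omega).\tag{2.3}$$

In particular $X(\omega)=x$. This is the equation of Silverstein (1995), applied once to each Wishart factor. It is equation (2.10) of Zheng, Bai and Yao (2017), with their $m_0=-\omega$. Second, $f$ is continuous on $(0,\infty)$ and analytic wherever it is positive (Silverstein and Choi (1995)). Statements about $f$ below refer to its germ at an arbitrary point where $f>0$.

A *branch* is a holomorphic map $\omega_1$ from a disc into $\Omega$ with $X(\omega_1(x))=x$.

**Lemma 2.1** Near any point where $f>0$ there are distinct branches $\omega_1,\omega_2$ such that $\psi(\omega_1)$ and $\psi(\omega_2)$ are analytic continuations of $w$, and

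$$2\pi\mathrm i\,xf(x)=\psi(\omega_2)-\psi(\omega_1).\tag{2.4}$$

**Proof** Since $f$ is analytic, $w$ has continuations $w_1$ from above and $w_2$ from below, and $w_2-w_1=2\pi\mathrm i\,xf$. Define $\omega_j$ from $w_j$ as in (2.3). For real $x$,

$$\operatorname{Im}\omega_1=-\operatorname{Im}\omega_2=\pi h^2x^2f(x)/|1+yw_1|^2>0 .$$

So both maps send a small disc into $\Omega$, and (2.3) and its conjugate persist there. ∎

**Lemma 2.2** We always have $d\ge2$. If $\psi$ satisfies an irreducible equation of degree $d_1$ in $\omega$ and $d_2$ in $\psi$, then $d=d_1+d_2$ for all but finitely many $z$.

**Proof** Both $u$ and $v$ tend to zero as $\omega\uparrow0$. A relation of degree one would therefore make $u/v=\psi$ constant, which it is not.

For all but finitely many $y$, the function $v+yu$ has degree $d$ on the compact Riemann surface of $\psi$. It is the product of $\omega$ and $(1+y\psi)/(1-z-z\psi)$, which have degrees $d_2$ and $d_1$. The degrees add unless a pole of one factor is a zero of the other. This happens only if $y$ or $z$ lies in a certain finite set. ∎

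We now say what counts as a formula. Consider a finite tower $\mathbb C(x)=L_0\subset\dots\subset L_N$ of differential fields of meromorphic functions on a disc, where $L_{j+1}=L_j\langle g\rangle$ is generated by one function $g$ and its derivatives. The elements of $L_N$ are *expressible by quadratures* if at each step $g'\in L_j$ or $g'/g\in L_j$. This allows radicals, exponentials, logarithms and integrals. They have a *closed form* if at each step one of the following holds:

(L) $g$ satisfies a monic homogeneous linear differential equation over $L_j$;

(W) $g'^2=\alpha^2(4g^3-g_2g-g_3)$, where $\alpha,g_2,g_3\in L_j$, and $g_2,g_3$ are constants with $g_2^3\ne27g_3^2$.

Closed forms include quadratures, roots of algebraic equations of any degree, and hypergeometric, Bessel and elliptic functions, nested to any depth.

**Lemma 2.3** Suppose that $w$ is algebraic of degree $d\ge2$ over $\mathbb C(x)$, with Galois group $\mathfrak S_d$. Then $f$ is algebraic of degree $d(d-1)$, with Galois group $\mathfrak S_d$. It is expressible by radicals if $d\le4$, and is not expressible by quadratures if $d\ge5$.

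**Proof** Let $w_1,\dots,w_d$ be the conjugates of $w$. By (2.4), the conjugates of $2\pi\mathrm i\,xf$ are the differences $w_j-w_l$ with $j\ne l$. A coincidence between two of them would give a nontrivial relation $\sum c_jw_j=0$ with $\sum c_j=0$. Choose $c_r\ne c_s$, apply the transposition $(r\,s)$ and subtract. This gives $w_r=w_s$, which is false. The degree, the group and the case $d\le4$ follow.

The rest is a classical argument. Let $d\ge5$ and consider a quadrature step. If $g$ is transcendental over $L_j$, the Galois group of the equation for $w$ does not change. If $g$ is algebraic, taking its trace or norm shows that $g$ or a power of $g$ lies in $L_j$. The group is then replaced by a normal subgroup with cyclic quotient. So it always contains the alternating group, which does not fix $f$. ∎

Two fields are called *disjoint* over a common subfield $B$ if transcendence bases of the two over $B$ are jointly algebraically independent over $B$. Algebraic extensions do not affect this property, and over an algebraically closed $B$ it is the same as linear disjointness. We use two standard facts in characteristic zero (Kolchin (1973), Chapter II). Two differential extensions of a differential field embed over it in a common differential field. Constants that are algebraically dependent over a differential field are already dependent over its field of constants.

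Let $\mathcal P$ be the field of Puiseux series at a point $x_0\in\mathbb C$, and let $\sigma$ be its automorphism given by one turn around $x_0$. Let $\kappa\subset\mathbb C$ be a countable field and $B=\kappa(x)$. We say that a countable differential field $K\supset B$ *branches independently* if, for some $x_0$, it has a differential embedding $\phi\mapsto\phi^*$ into $\mathcal P$ such that

$$x^*=x,\qquad x_0\text{ is transcendental over }\kappa^*,\qquad K^*\text{ and }\sigma K^*\text{ are disjoint over }B^*.$$

The embedding is allowed to move constants.

**Lemma 2.4** Suppose that $K$ branches independently. In a differential extension of $K$, let $L\supset B$ be a countable differential field disjoint from $K$ over $B$, and let $g$ satisfy (L) or (W) over $L$. Then $L\langle g\rangle$ is disjoint from $K$ over $B$.

**Proof** Since $\mathcal P$ is algebraically closed, the embedding extends to $K\bar B$, where $\bar B$ is the algebraic closure of $B$. A function algebraic over $\kappa^*(x)$ has neither a pole nor a branch point at the transcendental number $x_0$. Hence $\bar B^*$ consists of ordinary power series. We replace $B,K,L$ by $\bar B,K\bar B,L\bar B$.

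We first adjoin a generic solution to $L$, forming an abstract differential field $N=L(W)$. In case (L), let $W$ be a square matrix of indeterminates with $W'=\Lambda W$, where $\Lambda$ is the companion matrix of the equation. In case (W) we may assume $g'\ne0$, since otherwise (L) applies. Let $W=(W_1,W_2)$ be a generic point of the curve $W_2^2=4W_1^3-g_2W_1-g_3$, with $W_1'=\alpha W_2$. In any common differential extension of $N$ and $L\langle g\rangle$ over $L$,

$$L\langle g\rangle\subset N(c)\quad\text{for a finite set }c\text{ of constants}.\tag{2.5}$$

Indeed, in case (L) the vector $W^{-1}(g,g',\dots)^T$ is constant. In case (W) the points $(g,g'/\alpha)$ and $W$ move along the same invariant vector field, so their difference on the elliptic curve is constant.

Next we embed $N$ in $\mathcal P$. Let $\kappa_1$ be the countable field generated by the coefficients of all series in $K^*$ and $\sigma K^*$. Evaluation at $x_0$ embeds $B$ in $\kappa_1$. Extend it to a field embedding $\varepsilon:N\to\mathbb C$ that sends a transcendence basis $T$ of $N/B$ to numbers algebraically independent over $\kappa_1$. Then

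$$\phi^*=\sum_{j\ge0}\varepsilon(\phi^{(j)})\,(x-x_0)^j/j!$$

is a differential embedding of $N$ that agrees with the given one on $B$.

The series in $T^*$ are algebraically independent over the Puiseux series with coefficients in $\kappa_1$. To see this, multiply a supposed relation by a power of $x-x_0$ so that the least order of its coefficients is zero, and put $x=x_0$. It follows that $K^*N^*$ and $(\sigma K^*)N^*$ are disjoint over $N^*$. A constant of $K^*N^*$ is a complex number. Since $\sigma$ fixes it and fixes $N^*$, it lies in both of these fields. Therefore

$$\text{every constant of }K^*N^*\text{ is algebraic over }N^*.\tag{2.6}$$

Finally, $KL$ and $K^*L^*$ are isomorphic differential fields, because each is the fraction field of $K\otimes_BL$. Identify them, and embed $KL\langle g\rangle$ and $K^*N^*$ over this field in a common differential field. Take $c$ as in (2.5). By (2.6), a subset of $c$ that is algebraically dependent over $K^*N^*$ is already dependent over $N^*$. So $N^*(c)$ is disjoint from $K^*N^*$ over $N^*$. As $N^*$ is disjoint from $K^*$ over $B$, so is $N^*(c)$. The lemma now follows from (2.5). ∎

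Now let $y,z\in\kappa$. Let $K$ be a countable field of meromorphic functions on $\Omega$ that contains $\kappa,\omega,\psi$ and is closed under differentiation. We regard it as a differential extension of $B$ by putting $x=X(\omega)$ and using the derivation $X'(\omega)^{-1}d/d\omega$. Each branch $\omega_j$ gives an isomorphic copy $K_j=K\circ\omega_j$.

**Lemma 2.5** Suppose that $d=\infty$ and that

(i) $K_1$ and $K_2$ are disjoint over $B$ for any two distinct branches on a common disc,

(ii) $K$ branches independently.

Then $f$ has no closed form, and $w$ has no closed form on any disc in $\mathbb C^+$.

**Proof** Suppose that $f$ has a closed form, and take the branches of Lemma 2.1. The tower and the expression for $f$ involve finitely many complex constants. Starting from $K_2$, adjoin these constants and $2\pi\mathrm i$ as solutions of $g'=0$, and then adjoin the generators of the tower in order. By Lemma 2.4, the resulting field is disjoint from $K_1$ over $B$. But it contains $\psi(\omega_1)$ by (2.4), and hence $\omega_1$. So $\omega_1$ is algebraic over $B$. Then $X$ and $\psi$ are algebraic, a contradiction. For $w$, take the branch (2.3) and start from $B$ instead of $K_2$. ∎

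## 3. DENSITY AND MOMENTS OF THE LIMITING SPECTRAL DISTRIBUTION IN THE TRANSCENDENTAL CASE

**Theorem 3.1** Let $\psi$ be transcendental and let $z\in[0,1)$. For all but countably many $y>0$, neither $f$ nor $w$ has a closed form.

**Proof** We verify (i) and (ii), allowing $y$ to be complex. Among the countably many monomials in $\omega$, $(1-z-z\psi)^{-1}$, $\psi,\psi',\psi'',\dots$, choose a basis of their complex span. Let $\kappa_0$ be a countable algebraically closed field containing $z$ and the coordinates of all the monomials in this basis. Let $A$ be the $\kappa_0$-span of the monomials, and let $K_0$ be its fraction field. The ring $A$ is countable and closed under differentiation. Elements of $A$ that are linearly independent over $\kappa_0$ remain so over $\mathbb C$.

This has two consequences. First, $A\otimes_{\kappa_0}A$ embeds in the holomorphic functions on $\Omega^2$. Second, every $y\notin\kappa_0$ is transcendental over $K_0$. Put $\kappa=\kappa_0(y)$ and $K=K_0(y)$. For any two values of $y$ outside $\kappa_0$, substituting one for the other is an isomorphism of the corresponding differential fields $K$, and it respects $x$ and $\kappa$. So it suffices to verify (ii) for one such value.

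Consider the irreducible components, other than the diagonal, of the zero sets in $\Omega^2$ of the nonzero elements of $A\otimes A$. There are countably many. On each component, the equation

$$v(\omega_1)+yu(\omega_1)=v(\omega_2)+yu(\omega_2)\tag{3.1}$$

holds identically for at most one $y$, because two values would give $\omega_1=\omega_2$ by (2.2). Let $Y$ be the countable set consisting of these values and the elements of $\kappa_0$.

Let $y\notin Y$, and let $\omega_1,\omega_2$ be distinct branches. No nonzero element of $A\otimes A$ vanishes along $(\omega_1(x),\omega_2(x))$. Otherwise (3.1) would hold on an open piece of one of the components, and hence on all of it. Thus $K_0\circ\omega_1$ and $K_0\circ\omega_2$ are disjoint over $\kappa_0$.

The functions $u,v$ are algebraically independent. Complete them to a transcendence basis $\{u,v\}\cup T$ of $K_0$, and let a subscript $j$ denote composition with $\omega_j$. Since $y=-(v_1-v_2)/(u_1-u_2)$,

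$$\kappa_0(u_1,v_1,u_2,v_2)=\kappa_0(x,y,u_1,u_2).$$

Hence $x,y,u_1,u_2,T_1,T_2$ are algebraically independent over $\kappa_0$. As $K_j$ is algebraic over $B(u_j,T_j)$, condition (i) holds for every $y\notin Y$.

To verify (ii), put

$$\eta=-dv/du,\qquad \xi=v+\eta u,\qquad\text{so that}\quad d\xi=u\,d\eta.\tag{3.2}$$

The function $\eta$ is nonconstant because $u$ and $v$ satisfy no linear relation. Moreover, $\xi$ and $\eta$ are algebraically independent. Otherwise $u=d\xi/d\eta$ and $v=\xi-\eta u$ would both be algebraic over $\mathbb C(\eta)$.

Choose $\omega_0\in\Omega$ at which no nonzero element of $A$ vanishes and for which $y_0=\eta(\omega_0)\notin Y$. Only countably many points are excluded. Evaluation at $\omega_0$ embeds $K_0$ in $\mathbb C$, so $x_0=\xi(\omega_0)$ is transcendental over $\kappa_0(y_0)$. For $y=y_0$ we have $X(\omega_0)=x_0$ and $X'(\omega_0)=0$. The local inverse of $X$ is therefore a convergent Puiseux series $\omega^*$ with $\sigma\omega^*\ne\omega^*$. These two series define distinct branches on a disc near $x_0$. By (i) for $y_0$, composition with $\omega^*$ is an embedding of the kind required in (ii). Lemma 2.5 completes the proof. ∎

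For histograms and splines no value of $y$ has to be excluded.

**Theorem 3.2** Let $H$ be the sum of finitely many atoms, possibly none, and a nonzero compactly supported density with finitely many polynomial pieces. For every $y>0$ and every $z\in(0,1)$, neither $f$ nor $w$ has a closed form.

**Proof** Let $\tau_1,\dots,\tau_s$ be the break points, and put $\ell_j=\log(\tau_j-\omega)$. Integration gives

$$\psi=R_0+R_1\ell_1+\dots+R_s\ell_s\tag{3.3}$$

with rational functions $R_j$, and we may assume that $R=R_1\ne0$. The $\ell_j$ are algebraically independent over $\mathbb C(\omega)$, as their monodromy shows. In particular $d=\infty$. Let $\kappa$ be generated by $y$, $z$, the $\tau_j$ and the coefficients of the $R_j$. Put $K=\kappa(\omega,\ell_1,\dots,\ell_s)$, which has transcendence degree $s$ over $B$.

To verify (i) we use the theorem of Ax (1971): if holomorphic functions $\lambda_1,\dots,\lambda_r$ on a disc are linearly independent over $\mathbb Q$ modulo constants, then they and their exponentials generate a field of transcendence degree at least $r+1$ over $\mathbb C$. If its hypothesis holds for the $2s$ functions $\ell_j(\omega_1),\ell_j(\omega_2)$, then $K_1K_2$ has transcendence degree at least $2s$ over $B$, and (i) follows.

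Suppose that the hypothesis fails. Exponentiating an integer relation shows that $M=\mathbb C(\omega_1,\omega_2)$ is algebraic over both $\mathbb C(\omega_1)$ and $\mathbb C(\omega_2)$. With respect to $d/d\omega_1$, each of the $2s$ logarithms is a primitive of an element of $M$. By Ostrowski (1946), such primitives are algebraically dependent over $M$ only if a nontrivial complex linear combination of them lies in $M$. So $\psi_1=\psi(\omega_1)$ and $\psi_2=\psi(\omega_2)$ are polynomials over $M$, of degree at most one, in a maximal algebraically independent set of these logarithms. Both have degree exactly one, since $\psi$ is transcendental. In the identity

$$\omega_1(1+y\psi_1)(1-z-z\psi_2)=\omega_2(1+y\psi_2)(1-z-z\psi_1),$$

the terms of degree two give $yz(\omega_1-\omega_2)=0$, a contradiction. This proves (i), using nothing about $\psi$ except its form (3.3).

For (ii), replace $\ell_1$ by $\ell_1+c$ with $c\in\mathbb C$. This gives an isomorphic differential field, in which $\psi$ and $X$ become $\psi_c=\psi+cR$ and $X_c$, and for which (i) still holds. As in the preceding proof, it suffices to find $c$ such that $X_c$ has a critical value transcendental over $\kappa$. Put

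$$\theta=\frac1{y\omega+zx},\qquad \beta=\frac{1-z}{z},\qquad \rho(\omega,x)=\beta-\frac{h^2}{z}\,\omega\theta .$$

Then

$$X_c(\omega)-x=\frac{\psi_c-\rho}{\theta\,(1-z-z\psi_c)}.\tag{3.4}$$

The equation $\partial_\omega[(\rho-\psi)/R]=0$ reads

$$\frac{h^2y\,\omega}{zR}\,\theta^2-\frac{h^2}{z}\Big(\frac{\omega}{R}\Big)'\theta+\Big(\frac{\beta-\psi}{R}\Big)'=0 .$$

Its first and last coefficients are not identically zero. On some disc in $\Omega$ avoiding the zeros and poles of $R$, it therefore has a holomorphic nonvanishing root $\theta(\omega)$. Put $x(\omega)=(1/\theta(\omega)-y\omega)/z$. If this function were constant, then $(\rho-\psi)/R$ would be constant and $\psi$ would be rational. So it takes a value $x_0=x(\omega_0)$ transcendental over $\kappa$.

Let $c$ be the value of $(\rho-\psi)/R$ at $(\omega_0,x_0)$. For $x=x_0$, the numerator in (3.4) has a multiple zero at $\omega_0$, while the denominator there equals $h^2\omega_0\theta^2\ne0$. Thus $x_0$ is a critical value of $X_c$. ∎

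**Corollary 3.3** Let $H$ have bounded support, and let $(H,y,z)$ be covered by Theorem 3.1 or 3.2. Then the moments $E_k$ satisfy no nontrivial linear recurrence whose coefficients are polynomials in $k$.

**Proof** The support of $\mu$ is bounded, so $w(x)=\sum_{k\ge1}E_kx^{-k}$ for large $|x|$. A recurrence would give a linear differential equation for $w$ over $\mathbb C(x)$. ∎

Multiple sums of proper hypergeometric terms do satisfy such recurrences (Wilf and Zeilberger (1992)). So in these cases the moment formula of Bai, Yin and Krishnaiah has no analogue with any fixed number of summations.

**Example 3.4** The exceptional set in Theorem 3.1 cannot be omitted. Fix $0<y\le1$, $0\le z<1$ and an irrational $\alpha\in(0,1/2)$. The S-transform of $H$ is defined by $\omega=(1+t)/(tS(t))$, where $t=\psi(\omega)\in(-1,0)$. By Bercovici and Voiculescu (1993, Section 6), $e^V$ is the S-transform of a distribution on $(0,\infty)$ whenever $V$ is analytic on $(\mathbb C\setminus\mathbb R)\cup(-1,0)$, is real on $(-1,0)$, and has $\operatorname{Im}V\le0$ on $\mathbb C^+$. Each factor of

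$$S(t)=\Big(\frac{-t}{1+t}\Big)^{1/\alpha-2}\cdot\frac{1+yt}{1+t}\cdot\frac{-t}{1-z-zt}$$

has this form, so $S$ defines a distribution $H$. We find $X=-(-1-1/t)^{1/\alpha}$, so $\psi$ is transcendental. Yet $w(x)=-1/(1+(-x)^\alpha)$, and

$$f(x)=\frac{x^{\alpha-1}\sin\pi\alpha}{\pi\,(1+2x^\alpha\cos\pi\alpha+x^{2\alpha})}.$$

This is the positive Boolean stable law, whose free factorizations were studied by Arizmendi and Hasebe (2016). We do not know whether the exceptional set in Theorem 3.1 can be infinite.

## 4. DEGREE OF THE LIMITING SPECTRAL DENSITY IN THE ALGEBRAIC CASE

**Theorem 4.1** Let $\psi$ be algebraic and let $z\in[0,1)$. For all but countably many $y>0$, the density $f$ is algebraic of degree $d(d-1)$, with Galois group $\mathfrak S_d$. It is expressible by radicals if $d\le4$, and is not expressible by quadratures if $d\ge5$.

**Proof** Let $\kappa_0$ be a countable algebraically closed field containing the coefficients of $P$, and let $y\notin\kappa_0$. The polynomial $P(U,x-yU)$ is irreducible of degree $d$ over $\mathbb C(x)$, and $xw/(1+yw)$ is one of its roots. By Lemma 2.3, it suffices to show that its Galois group $G_0$ is $\mathfrak S_d$.

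Let $G$ be its Galois group over $\kappa_0(y,x)$. Denote the roots by $u_j$, and put $v_j=x-yu_j$. For $j\ne l$, the field $\kappa_0(u_j,v_j,u_l,v_l)$ contains $y=-(v_j-v_l)/(u_j-u_l)$ and $x=v_j+yu_j$. It thus has transcendence degree two, so $(u_j,v_j,u_l,v_l)$ is a generic point of the irreducible surface $\{P=0\}^2$. Any two such points correspond under a $\kappa_0$-isomorphism, and this isomorphism fixes $y$ and $x$. Hence $G$ is doubly transitive. The group $G_0$ equals the Galois group over $\overline{\kappa_0(y)}(x)$, so it is normal in $G$. If it contains one transposition, it therefore contains them all.

Regard the functions (3.2) as meromorphic on the compact Riemann surface of $\psi$. By Lemma 2.2, $u$ and $\eta$ are nonconstant. Since $u=d\xi/d\eta$, the pair $(\xi,\eta)$ generates the function field, so it is injective outside a finite set $\Delta$. Enlarge $\Delta$ to contain the poles of $u$ and $v$ and the zeros of $du$ and $d\eta$.

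We have $dX=(y-\eta)\,du$. For all but finitely many $y$ there is a point $Q\notin\Delta$ with $\eta(Q)=y$. It is a simple critical point of $X$, and no other critical point outside $\Delta$ has the critical value $\xi(Q)$.

Now let $Q'\in\Delta$. If $Q'$ is a pole of $u$ or $v$, it is a pole of $X$ except for at most one $y$. Otherwise, $X(Q')=\xi(Q)$ means that $\xi-v(Q')-u(Q')\eta$ vanishes at $Q$. This function is not identically zero, because $d\xi/d\eta=u$ is nonconstant. After excluding finitely many further values of $y$, the monodromy around $\xi(Q)$ is therefore a transposition in $G_0$. ∎

For finitely supported $H$, positivity removes all exceptions.

**Theorem 4.2** Let $H$ consist of exactly $q$ atoms, with arbitrary positive weights and locations. For every $y>0$ and every $z\in[0,1)$, the density $f$ has degree $q(q+1)$ and Galois group $\mathfrak S_{q+1}$. It is expressible by quadratures if and only if $q\le3$.

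**Proof** Since $h^2>0$, the function $(1+y\psi)/(1-z-z\psi)$ is a real rational function of degree $q$ that maps $\mathbb C^+$ into the lower half-plane. It is finite at infinity and on $(-\infty,0]$. Its poles are therefore simple and positive, with positive residues. Multiplying by $\omega$, we obtain

$$X(\omega)=\frac{\omega}{1-z}+c+\sum_{j=1}^q\frac{r_j}{\omega-t_j},\qquad r_j>0,\quad 0<t_1<\dots<t_q,\tag{4.1}$$

with $c$ real. By (2.3) and Lemma 2.3, it suffices to show that the monodromy group of $X$ is $\mathfrak S_{q+1}$.

On $(t_q,\infty)$ the function $X$ is strictly convex and tends to $+\infty$ at both ends. Its minimum value there has a double preimage. It also has a preimage in each of the $q-1$ intervals $(t_j,t_{j+1})$. This accounts for all $q+1$ preimages, so the group contains a transposition. A primitive permutation group containing a transposition is the full symmetric group. By Lüroth's theorem, it remains to exclude a decomposition $X=\Phi\circ\Psi$ into rational functions of degree at least two.

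Since $X$ has a simple pole at infinity, we may normalize $\Psi(\omega)=\omega+O(1/\omega)$. Then $\Phi(\zeta)\sim\zeta/(1-z)$ at infinity. The function $\Psi$ has at least one finite pole. Each such pole is one of the $t_j$, is simple, and has residue $(1-z)r_j>0$. Thus $\Psi$ is real, and $\operatorname{Im}\Psi<0$ just above each of these poles.

The function $\Phi$ also has a finite pole $\zeta_0$, which is necessarily simple. Let $\gamma$ be its residue. The solutions of $\Psi=\zeta_0$ are simple and form a subset $\{t_j:j\in J\}$ of the poles of $X$. So $\zeta_0$ is real, and a comparison of residues gives

$$\frac1{\Psi(\omega)-\zeta_0}=\frac1\gamma\sum_{j\in J}\frac{r_j}{\omega-t_j}.$$

Letting $\omega\to\infty$, we get $\gamma=\sum_{j\in J}r_j>0$. Hence $\Psi$ maps $\mathbb C^+$ into itself, a contradiction. ∎

We can now say how far (1.1) extends.

**Corollary 4.3** Fix any distribution $H$ on $(0,\infty)$. For all but finitely many $z\in[0,1)$, and for each such $z$ all but countably many $y>0$, the following hold.

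(a) The density $f$ is expressible by quadratures if and only if $\psi$ is algebraic with $d_1+d_2\le4$. In that case radicals suffice.

(b) The density $f$ is expressible by square roots alone if and only if $H$ is a single atom.

**Proof** Part (a) follows from Lemma 2.2 and Theorems 3.1 and 4.1. For (b), an expression by square roots requires $d(d-1)$ to be a power of two, so $d=2$. Then $d_1=d_2=1$, so $\psi$ is a Möbius function and $H$ is a single atom. The converse is (1.1), after a change of scale. ∎

The class in (a) includes the distributions with at most three atoms, the Marchenko–Pastur laws without mass at zero, and the arcsine laws on positive intervals, which arise from first-order autoregressive covariance matrices.
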